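# On the Number of Features Needed to Follow a Sequence of Objectives under RIP Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known bounds for *gen*-OMP charge a warm start only for the features it lacks, but they concern a single objective. We study $T$ convex objectives on $\mathbb R^d$ that arrive one at a time, each with a target value and with restricted condition number at most $\kappa$. If some unknown $M$ features reach all the targets, a randomized polynomial time algorithm reaches them using $O((\kappa+\ln T)M\ln d)$ features in expectation. It pays at the same rate for every change in the unknown set. For a polynomial range of $\kappa$ and $T$ we prove that this rate is optimal, with no complexity assumption. A special case is an unconditional $\Omega(\ln T\ln d)$ lower bound for randomized online set cover.

## 1. Introduction

This paper determines how many features sparse convex optimization must spend when the objective keeps changing. The *gen*-OMP algorithm minimizes a convex function by repeatedly adding the coordinate with the largest partial derivative and optimizing over all coordinates chosen so far. Zhang [17] bounded its number of steps under restricted strong convexity. Lozano, Nowicki and Świrszcz [13] sharpened the bound by a reduction to a one dimensional map. Both results allow any initial set of features, and both count only those features of the comparison point that this set lacks.

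Warm starts matter for sequences of related problems, such as recovering signals with slowly changing support [16] or learning many tasks from one representation [3]. There one would like to pay for each missing feature once over the whole sequence. The bounds for one objective do not give this. The algorithm may reach the required value without finding any missing feature, and it is then charged for the same features in the next problem.

Our starting point is the division made in [13] between a scalar iteration and a mechanism that gains features. We keep this division. Our scalar iteration has one unknown parameter, and whenever it stalls the unknown features gain weight in a sampling distribution. The condition number and the logarithm of the number of objectives then enter the cost as a sum, where one might have expected a product.

In the rest of this section we describe the model and state the results. Section 2 constructs the algorithm and proves Theorem 1.2. Section 3 constructs hard sequences and proves the matching Theorem 1.3.

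### 1.1. Tasks and their cost

A *task* is a pair $(\mathcal Q,v)$, where $\mathcal Q:\mathbb R^d\to\mathbb R$ is convex and differentiable and $v$ is a target value. A set of features $F\subset\{1,\dots,d\}$ *serves* the task if $\mathcal Q(x)\le v$ for some $x$ with $\operatorname{supp}(x)\subset F$. The model case is $\mathcal Q(x)=\|Ax-y\|^2$, with $v$ the squared noise level. Unmarked norms are Euclidean, and $x_{|F}$ is the restriction of $x$ to $F$.

The task has *condition number at most $\kappa$ at level $S$* if it comes with constants $\rho^\pm>0$ such that $\rho^+/\rho^-\le\kappa$ and

$$\mathcal Q(x+\alpha\mathbf e_i)\le \mathcal Q(x)+\alpha\nabla_i\mathcal Q(x)+\rho^+\alpha^2\quad\text{for all }x,\alpha,i,\tag{1.1}$$

$$\mathcal Q(y)\ge \mathcal Q(x)+\nabla\mathcal Q(x)\cdot(y-x)+\rho^-\|y-x\|^2\quad\text{if }\|y-x\|_0\le S.\tag{1.2}$$

Thus $\kappa$ corresponds to $\rho_1^+/\rho_S^-$ in [13, 17]. Smoothness is required along single coordinates only.

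A sequence of $T$ tasks is fixed in advance and shown one task at a time. After seeing task $t$, an *online algorithm* chooses a set $F_t$ that serves it. With $F_0=\emptyset$, the *cost* is the number of insertions,

$$\operatorname{cost}(F)=\sum_{t=1}^T|F_t\setminus F_{t-1}|.$$

The cost bounds the number of distinct features ever used. The algorithm knows $d,T,\kappa$ and a sparsity $M$.

*Remark 1.1.* Randomization is necessary. For a nonempty set $P$, the task

$$\mathcal Q(x)=\|x-\mathbf 1_P\|^2,\qquad v=|P|-1\tag{1.3}$$

has $\kappa=1$ and is served exactly by the sets that meet $P$. Against a deterministic algorithm, let $P$ be the set of features never inserted so far, repeating the last task if there are none. The cost is at least $\min\{T,d\}$, although one feature serves every task. This applies to warm-started *gen*-OMP with any deterministic rules for ties, stopping and pruning.

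### 1.2. The number of insertions

Set

$$m=\big\lceil 64M\,(32\kappa+\ln(8T))\big\rceil .\tag{1.4}$$

As in [13], we count a gradient evaluation and an exact minimization over a small set of features as elementary operations. Our minimizations may include a diagonal quadratic penalty. We have not optimized the constants or the running time.

**Theorem 1.2 (Upper bound).** *There is a randomized online algorithm with the following property. Suppose that every task has condition number at most $\kappa$ at level $4m$, and that task $t$ is served by some set $E_t$ with $|E_t|\le M$. Then the algorithm serves every task, keeps $|F_t|\le4m$, runs in expected polynomial time, and satisfies*

$$\mathbb E\operatorname{cost}(F)\le 2m+\frac{2m}{M}\ln(10Md)\operatorname{cost}(E).$$

*In particular, if one set of $M$ features serves all the tasks, the expected cost is $O((\kappa+\ln T)M\ln d)$.*

The sets $E_t$ are unknown to the algorithm. The targets are met exactly, and no accuracy parameter enters the bound.

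**Theorem 1.3 (Lower bound).** *There are absolute constants $c,d_0>0$ with the following property. Let*

$$d\ge d_0,\qquad 1\le\kappa\le d^{1/3},\qquad \kappa\log_2d+(\log_2d)^3\le T\le d.$$

*Then for some $M$, every randomized online algorithm has expected cost at least*

$$c\,(\kappa+\ln T)\,M\ln d$$

*on some sequence of $T$ tasks. These tasks have condition number at most $\kappa$ at every level, and one set of $M$ features serves them all. The algorithm may use unlimited computation and sets $F_t$ of any size. If $\kappa\le\ln d$, the objectives can be taken to be least squares.*

In this range the optimal price of one feature is therefore $\Theta((\kappa+\ln T)\ln d)$. We do not know whether the upper bound is sharp when $T$ is superpolynomial in $d$.

When all the tasks are known in advance, the factor $\ln d$ disappears.

**Corollary 1.4.** *Suppose that $T$ given tasks have condition number at most $\kappa$ at level $4m$, and that some $M$ features serve them all. Then a set of at most $4m=O((\kappa+\ln T)M)$ features serving them all can be found in expected polynomial time.*

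*Remark 1.5.* For one objective, the bounds of [13, 17] have order $\kappa M\ln\mu$, where $\mu$ is a further condition number. They also carry an additive error in the value. Axiotis and Sviridenko [2] reach any accuracy with $O(\kappa M)$ features, and [12] gives conditional evidence that the exponent of $\kappa$ cannot be lowered efficiently. Applied task by task, these bounds are linear in $T$. By Corollary 1.4, the order $\kappa M$ suffices for $e^\kappa$ objectives at once. Greedy arguments based on weak submodularity [6], combined with the truncation of [11], lead instead to the product $\kappa M\ln(T/\varepsilon)$ and meet the targets only to relative accuracy $\varepsilon$.

*Remark 1.6.* The tasks (1.3) form the online set cover problem with $d$ sets and $T$ elements. Alon et al. [1] obtained a ratio equal to the product of the two logarithms, and a deterministic lower bound that is smaller by a doubly logarithmic factor. Korman [10] proved that the full product is necessary for polynomial time algorithms unless $\mathrm{NP}\subset\mathrm{BPP}$. Theorem 1.3 with $\kappa=1$ uses only these tasks and needs no such assumption. We are not aware of an earlier unconditional bound of this order.

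Upper bounds are also known for covering integer programs [8], for submodular constraints, with a dependence on precision [7], and for moving covering and packing constraints [4]. Our constraints are in general neither linear nor submodular.

## 2. Proof of Theorem 1.2

### 2.1. Preliminaries

If $d\le4m$ we hold all the features, so assume $d>4m$.

A *state* is a probability vector $\pi$ on the features together with a set $H$ of *heavy* features, such that

$$\pi_i\ge\frac1{2m}\ \text{ for } i\in H,\qquad \pi_i<\frac1m\ \text{ for } i\notin H.\tag{2.1}$$

Then $|H|\le2m$. Until Section 2.4 we fix a state and a task. After rescaling, (1.1) and (1.2) hold with $\rho^+=1$ and $\rho^-=\rho:=1/\kappa\le1$.

Write $x'$ for the restriction of $x$ to the complement of $H$. For a set $R$ with $|R|\le m$, let $x^R$ minimize

$$\mathcal Q(x)+\|x'\|^2\qquad\text{subject to }\operatorname{supp}(x)\subset H\cup R.$$

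The minimizer exists and is unique by (1.2). The idea of penalizing only some of the coordinates comes from [2]. Put

$$g^R=\nabla\mathcal Q(x^R),\qquad \Delta_R=\mathcal Q(x^R)+\|(x^R)'\|^2-v.$$

Optimality gives

$$g_i^R=0\ \text{ on }H,\qquad g_i^R=-2x_i^R\ \text{ on }R\setminus H.\tag{2.2}$$

We say that $R$ *fails* if $H\cup R$ does not serve the task. Subsets of a failing set fail. For a failing set we have $\mathcal Q(x^R)>v$, and hence

$$\Delta_R>\frac14\sum_{i\in H\cup R}(g_i^R)^2\ge0.\tag{2.3}$$

Let $|R|<m$ and $i\notin H\cup R$. By (1.1), moving from $x^R$ by $\alpha\mathbf e_i$ changes the penalized objective by at most $\alpha g_i^R+2\alpha^2$. Minimizing over $\alpha$ yields

$$\Delta_{R\cup\{i\}}\le\Delta_R-\tfrac18(g_i^R)^2.\tag{2.4}$$

For a failing set $R$ and $r>0$, define

$$\phi_R(r)=\frac{2r}{\Delta_R+\rho r^2}.$$

**Lemma 2.1.** *Let $\mathcal Q(X)\le v$, with $\operatorname{supp}(X)\subset E$ and $|E|\le M$, and put $r=\|X'\|$. If $R$ fails, then $r>0$ and*

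$$\phi_R(r)^2\sum_{i\in E}(g_i^R)^2\ge1.$$

*Proof.* Write $x=x^R$, $g=g^R$ and $\gamma=\|g_{|E}\|$. By (2.2),

$$g\cdot x=-2\|x'\|^2,\qquad g\cdot X\ge-r\gamma.$$

Also $|x_i'|\le|g_i|/2$ for every $i$, so

$$\|X-x\|^2\ge\|X'-x'\|^2\ge r^2-2X'\cdot x'\ge r^2-r\gamma.$$

Since $\|X-x\|_0\le3m+M\le4m$, inequality (1.2) gives

$$v\ge\mathcal Q(x)+2\|x'\|^2-(1+\rho)r\gamma+\rho r^2.$$

Therefore $\Delta_R+\rho r^2\le2r\gamma$. As $\Delta_R>0$, both claims follow. □

The number $r$ is unknown, but it is the same for every $R$. The rest of the argument rests on this.

### 2.2. The one dimensional iteration

For a failing set $R$, define

$$\theta_R=\inf\Big\{\theta\ge0:\ \sum_i\pi_i\min\{1,\theta^2(g_i^R)^2\}\ge\frac1{16M}\Big\}\in(0,\infty],$$

$$a_i^R=\min\{1,\theta_R^2(g_i^R)^2\},\qquad I(R)=\{r>0:\phi_R(r)\ge\theta_R\},$$

with the convention $\infty\cdot0=0$. By continuity in $\theta$,

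$$\pi\cdot a^R\le\frac1{16M}.\tag{2.5}$$

If $\theta_R=\infty$, then $I(R)$ is empty. Otherwise it is the solution set of $\theta_R(\Delta_R+\rho r^2)\le2r$. In all cases $I(R)$ is empty or a compact interval in $(0,\infty)$.

A *run* consists of $m$ independent draws $i_1,\dots,i_m$ from $\pi$. Put $R_n=\{i_1,\dots,i_n\}$. The run fails if $R_m$ fails, and in that case we set

$$J=\bigcap_{0\le n<m}I(R_n).$$

**Proposition 2.2.** *For each fixed $r>0$, the probability that a run fails and has $r\in J$ is at most $1/(8T)$.*

*Proof.* If $R_n$ fails and $i_{n+1}\notin H\cup R_n$, put

$$Y_{n+1}=\min\big\{1,\ \phi_{R_n}(r)^2(g^{R_n}_{i_{n+1}})^2\big\}.$$

Otherwise put $Y_{n+1}=0$. Let $\bar Y_{n+1}$ be the conditional expectation of $Y_{n+1}$ given $i_1,\dots,i_n$.

We first bound the sum of the $Y_n$ from above. Use the coordinate

$$\psi(\Delta)=\frac{r^2}{\Delta+\rho r^2},$$

a shifted form of the reciprocal used for sublinear greedy rates, as in [15]. It maps $(0,\infty)$ onto $(0,\kappa)$, whatever $r$ is. Along a failing run the numbers $\Delta_n=\Delta_{R_n}$ are positive and nonincreasing. By (2.4),

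$$\psi(\Delta_{n+1})-\psi(\Delta_n)\ge\frac{r^2(\Delta_n-\Delta_{n+1})}{(\Delta_n+\rho r^2)^2}=\frac{\phi_{R_n}(r)^2}{4}(\Delta_n-\Delta_{n+1})\ge\frac{Y_{n+1}}{32}.$$

Hence a failing run has $\sum_nY_n\le32\kappa$.

Next we bound the $\bar Y_n$ from below. Suppose that $R=R_n$ fails and $r\in I(R)$. Then

$$\sum_i\pi_i\min\{1,\phi_R(r)^2(g_i^R)^2\}\ge\frac1{16M}.$$

The arithmetic-geometric mean inequality gives $\phi_R(r)^2\le\kappa/\Delta_R$. By (2.1), (2.2) and (2.3), the terms with $i\in H\cup R$ contribute at most

$$\frac1m\cdot\frac{\kappa}{\Delta_R}\cdot4\Delta_R=\frac{4\kappa}m\le\frac1{32M}.$$

The remaining terms add up to $\bar Y_{n+1}$, so $\bar Y_{n+1}\ge1/(32M)$.

Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{j\le n}(\bar Y_j/2-Y_j)$ is a nonnegative supermartingale starting at $1$. On the event in the statement, its final value is at least

$$\exp\Big(\frac m{64M}-32\kappa\Big)\ge8T.$$

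Markov's inequality completes the proof. □

### 2.3. The weight gaining mechanism

Call $a\in[0,1]^d$ a *cut* if

$$\pi\cdot a\le\frac1{8M},\qquad\text{and}\qquad\sum_{i\in E}a_i\ge1\ \text{ for every serving set $E$ with }|E|\le M.$$

**Lemma 2.3.** *If $R$ and $\tilde R$ fail and $I(R)\cap I(\tilde R)=\emptyset$, then the coordinatewise maximum of $a^R$ and $a^{\tilde R}$ is a cut.*

*Proof.* The first condition follows from (2.5). Given a serving set $E$ with $|E|\le M$, choose $X$ and $r$ as in Lemma 2.1. The number $r$ lies outside one of the two intervals, say $I(R)$. Then $\theta_R>\phi_R(r)$, and so

$$\sum_{i\in E}a_i^R\ge\min\Big\{1,\ \phi_R(r)^2\sum_{i\in E}(g_i^R)^2\Big\}=1.\qquad\square$$

A *trial* consists of two independent runs. Suppose that both fail and that their sets $J$ and $\tilde J$ are disjoint. Then the $2m$ intervals that define $J$ and $\tilde J$ have no common point. By Helly's theorem on the line, two of these intervals are disjoint, and Lemma 2.3 gives an explicit cut. In this case we say that the trial *produces a cut*.

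**Proposition 2.4.** *Let $p$ be the probability that a run fails. The probability that both runs of a trial fail and no cut is produced is at most $p/(4T)$. If $p>1/(2T)$, a trial produces a cut with probability at least $1/(8T^2)$.*

*Proof.* If $J$ and $\tilde J$ intersect, the left endpoint of one lies in the other. Condition on the run that supplies the endpoint, and apply Proposition 2.2 to the other run. Each of the two possibilities has probability at most $p/(8T)$. A cut is therefore produced with probability at least $p(p-1/(4T))$. □

Given a cut $a$, we *update* the state by setting

$$\pi_i^{\rm new}=\frac1D\Big(\pi_i(1+a_i)+\frac1{8Md}\Big),\qquad D=1+\pi\cdot a+\frac1{8M}\le1+\frac1{4M}.\tag{2.6}$$

A feature enters $H$ when its weight becomes at least $1/m$. It leaves when its weight falls below $1/(2m)$. This preserves (2.1). Reweighting after a sample fails goes back to Clarkson [5], and the uniform term is the fixed share device of [9].

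**Lemma 2.5.** *After an update, $\pi_i^{\rm new}\ge1/(10Md)$ for all $i$, and*

$$\sum_i(\pi_i^{\rm new}-\pi_i)_+\le\frac1{4M}.$$

*Every serving set $E$ with $|E|\le M$ satisfies*

$$\sum_{i\in E}\ln\frac{\pi_i^{\rm new}}{\pi_i}\ge\frac25.$$

*Proof.* The first two claims follow from (2.6), since $1\le D\le5/4$. For the third, use $\ln(1+a_i)\ge a_i\ln2$. The sum is then at least $\ln2-M\ln D\ge\ln2-1/4>2/5$. □

### 2.4. The algorithm

Put

$$\Lambda=\ln(10Md),\qquad U=3M\Lambda,\qquad N=\lceil8T^2\ln(2TU)\rceil.$$

Start with $\pi$ uniform and $H$ empty. Place $m$ *tokens* on independent uniformly chosen features. When a task arrives, proceed as follows.

1. Perform a *round* of $N$ fresh trials in the current state.
2. If some trial produces a cut, update the state with the first such cut. Then move the tokens independently. A token at $i$ stays with probability $\min\{1,\pi_i^{\rm new}/\pi_i\}$. Otherwise it moves to $j$ with probability proportional to $(\pi_j^{\rm new}-\pi_j)_+$. Return to step 1.
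3. If there is no cut and every run in the round failed, return to step 1.
4. Otherwise let $F_t$ consist of $H$ and the positions of the tokens. If this set does not serve the task, add the features of a run from the last round that did not fail. These extra features are held for this task only.

The resulting set serves the task and has at most $4m$ elements.

### 2.5. Completing the proof of Theorem 1.2

*The number of updates.* During task $t$ consider

$$\Phi=\sum_{i\in E_t}\ln(1/\pi_i)\in[0,M\Lambda].$$

By Lemma 2.5, every update lowers $\Phi$ by at least $2/5$. Passing from $E_{t-1}$ to $E_t$ raises it by at most $\Lambda|E_t\setminus E_{t-1}|$. There are thus at most $\frac52\Lambda\operatorname{cost}(E)$ updates in total. During one task, at most $\frac52M\Lambda+1\le U$ states are visited.

By Proposition 2.4, a round returns through step 3 with probability at most $1/4$. The expected number of rounds per task is therefore at most $2U$, and the expected running time is polynomial.

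*Tokens and heavy features.* Neither the tasks nor the trials depend on the tokens. Conditionally on all the trials, the tokens are at each moment independent with law $\pi$. In an update, each token moves with probability $\sum_i(\pi_i^{\rm new}-\pi_i)_+\le1/(4M)$. Tokens therefore cost at most $m$ at the start, and at most $m/(4M)$ per update in expectation.

Before each entry into $H$, the weight of the entering feature has risen by at least $1/(2m)$ since its last exit, or since the start. By Lemma 2.5, the number of entries is at most $m/(2M)$ times the number of updates.

*Extra features.* Call a state *bad* for a task if a run fails with probability greater than $1/(2T)$. By Proposition 2.4, the first round in a bad state produces no cut with probability at most $e^{-N/(8T^2)}\le1/(2TU)$. So step 4 is reached in a bad state with probability at most $1/(2T)$.

In any other state, the tokens fail with conditional probability at most $1/(2T)$. Extra features are thus needed with probability at most $1/T$ for each task. Their total expected cost is at most $m$.

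Adding the contributions gives

$$\mathbb E\operatorname{cost}(F)\le2m+\frac{3m}{4M}\cdot\frac52\Lambda\operatorname{cost}(E)\le2m+\frac{2m}M\Lambda\operatorname{cost}(E).\qquad\square$$

*Proof of Corollary 1.4.* In the current state, perform one round for every task. If a cut appears, update and repeat. Otherwise stop. The potential $\Phi$ of the common serving set shows that at most $U$ states are visited.

As above, the probability of stopping in a state that is bad for some task is at most $1/(2T)\le1/2$. In any other state, $H$ together with one new run serves all $T$ tasks with probability at least $1/2$. The procedure succeeds with probability at least $1/4$, and we repeat it until it does. □

## 3. Sequences on which every algorithm is slow

Each construction below leaves the algorithm two ways of serving its tasks. It can hold a small configuration that resembles the hidden solution, or it can hold about $\lambda$ times as many features from a certain region. Configurations become useless after a bounded number of stages on average. Features leave the region after about $\lambda$ stages. Either way, the cost per stage is of order $M$.

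### 3.1. Stages and regions

Fix positive integers $\lambda,k,M$ and a finite set $\mathcal Z$ of *cells*. The features are the pairs $(s,z)\in\{0,1\}^k\times\mathcal Z$, and we call $z$ the cell of $(s,z)$. The hidden solution is

$$E=\{s^*\}\times Z,$$

where $Z$ is a random set of $M$ cells. The word $s^*$ is uniform and independent of all other choices.

There are $\lambda k$ stages. At the start of stage $\tau$ we disclose the first $\lceil\tau/\lambda\rceil$ bits of $s^*$, together with some information about $Z$. The *region* $W_\tau$ consists of the features whose first component agrees with the disclosed bits. The tasks of the stage depend only on what has been disclosed, and $E$ serves them. A similar halving of the region is used in [10], where computational hardness plays the part of our configurations.

Put

$$B=\lambda kM/48.$$

Fix the random bits of the algorithm, and freeze it just before the number of distinct features it has inserted exceeds $B$. Let $G_\tau$ be the set of features inserted by the end of stage $\tau$. Then $|G_\tau|\le B$, and $G_\tau$ is determined by the information disclosed so far. If the algorithm is never frozen, $G_\tau$ serves all tasks of stage $\tau$.

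**Lemma 3.1.** *Let $Y_\tau\ge0$ be random variables with $\mathbb E\sum_\tau Y_\tau\le4B$. Suppose that*

$$Y_\tau+\frac{|G_\tau\cap W_\tau|}{\lambda}\ge\frac M4\tag{3.1}$$

*for all $\tau$ whenever the algorithm is never frozen. Then the expected cost of the original algorithm is at least $\lambda kM/96$.*

*Proof.* Every $\lambda$ stages, a new bit of $s^*$ removes a given feature from the region with conditional probability $1/2$. After its insertion, a feature thus belongs to the region for at most $2\lambda$ stages in expectation. Hence $\mathbb E\sum_\tau|G_\tau\cap W_\tau|\le2\lambda B$.

Summing (3.1) over the stages gives

$$\frac{\lambda kM}4\,\mathbb P(\text{never frozen})\le6B=\frac{\lambda kM}8.$$

So the cost exceeds $B$ with probability at least $1/2$. □

Our random sequences do not depend on the algorithm. Averaging over its random bits, we obtain one fixed sequence on which its expected cost obeys the same bound.

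### 3.2. The cube

Let $1\le\lambda\le k/2$ and $M=2^\lambda$. Identify the field $V$ of $2^{2k}$ elements with $\mathbb F_2^{2k}$, and take

$$\mathcal Z=\{0,1\}^\lambda\times V.$$

There are at most $2^{4k}$ features. Choose $\alpha_1,\dots,\alpha_\lambda\in V\setminus\{0\}$ and $w_1,\dots,w_\lambda\in V$ independently and uniformly. Set

$$Z=\Big\{\Big(y,\ \sum_{j=1}^\lambda y_j\alpha_j^{-1}w_j\Big):\ y\in\{0,1\}^\lambda\Big\}.$$

Write $\tau=(j-1)k+l+1$, with $1\le j\le\lambda$ and $0\le l<k$. We call $j$ the *direction* of the stage. At stage $\tau$ we disclose $\alpha_j$ and the first $k+l$ bits of $w_j$. At this stage a cell $(y,u)$, and every feature with that cell, has three attributes:

- its *edge* is the word $y$ with the $j$-th letter erased;
- its *side* is $y_j$;
- its *tag* consists of the first $k+l$ bits of $\alpha_ju+y_jw_j$.

There are $M/2$ edges. On each edge, $Z$ has one cell on either side, and these two cells have the same tag.

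A *class* is the set of cells with a given edge and tag. An edge is *matched* if one of its classes contains cells of $G_\tau$ from both sides. Let $Y_\tau$ be the number of matched edges.

**Lemma 3.2.** $\mathbb E\sum_\tau Y_\tau\le4B$.

*Proof.* Fix a direction $j$. Let $\Psi\ge0$ be the number of cells of inserted features minus the number of classes that these cells meet.

The cells present before direction $j$ begins are independent of $(\alpha_j,w_j)$. Consider two distinct such cells on one edge, with second components $u$ and $u'$. If they are on the same side, $\alpha_j(u+u')$ is uniform on $V\setminus\{0\}$. If they are on opposite sides, $\alpha_j(u+u')+w_j$ is uniform on $V$. In both cases their $k$-bit tags agree with probability at most $2^{-k}$. Since $\Psi$ is at most the number of pairs that share a class, its initial expectation is at most $B^22^{-k}$.

An insertion raises $\Psi$ by at most one. Lengthening the tags by one bit refines the classes, and it lowers $\Psi$ by one for each class whose inserted cells are separated.

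On every matched edge, choose two inserted cells from opposite sides of one class. The next bit of $w_j$ separates them with conditional probability $1/2$. So the refinement after stage $\tau$ lowers $\Psi$ by at least $Y_\tau/2$ in conditional expectation. For $l=k-1$ we perform this refinement in the analysis only, using the last bit of $w_j$.

It follows that half the expected sum of $Y_\tau$ over direction $j$ is at most $B^22^{-k}$ plus the expected number of new features inserted in that direction. Summing over $j$,

$$\mathbb E\sum_\tau Y_\tau\le2\lambda B^22^{-k}+2B.$$

Finally, $\lambda B=\lambda^2k2^\lambda/48\le k^32^{k/2}/192\le2^k$. □

### 3.3. Tasks on the cube

Call an edge *neglected* if it is not matched and carries fewer than $\lambda$ features of $G_\tau\cap W_\tau$. If at most $M/4$ edges are neglected, then (3.1) holds. We can enforce this by many well conditioned tasks, or by one task with a larger condition number.

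**Proposition 3.3.** *Let $1\le\lambda\le k/2$ and $M=2^\lambda$. On at most $2^{4k}$ features, an expected cost of $\lambda kM/96$ can be forced by each of the following:*

(a) *at most $2k^28^\lambda$ tasks of the form (1.3);*

(b) *$\lambda k$ least squares tasks with condition number at most $2\lambda+1$ at every level.*

*In both cases one set of $M$ features serves all the tasks.*

*Proof.* (a) We use the complementary sets of Lund and Yannakakis [14]. For each stage, fix a family $\mathcal A$ of sets of tags with the following property. Whenever $C_0,C_1$ are disjoint sets of tags with $|C_0|+|C_1|<\lambda$, some $A\in\mathcal A$ avoids $C_0$ and contains $C_1$.

There are at most $2^{3k\lambda}$ such pairs $(C_0,C_1)$. A uniformly random set $A$ works for a given pair with probability at least $2^{-\lambda}$. By the union bound, a suitable family of at most $3k\lambda2^\lambda$ sets exists.

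For each edge $e$ and each $A\in\mathcal A$, present the task (1.3) with the following set $P$. It consists of the features of $W_\tau$ on $e$ that have side $0$ and tag in $A$, or side $1$ and tag outside $A$. Exactly one of the two features of $E$ on $e$ belongs to $P$.

Suppose that $e$ is neglected. Let $C_0$ and $C_1$ be the sets of tags of $G_\tau\cap W_\tau$ on its two sides. They are disjoint and have fewer than $\lambda$ elements in total. Hence $G_\tau$ misses one of the sets $P$. So no edge is neglected when $G_\tau$ serves all tasks of the stage.

The number of tasks is at most $\lambda k\cdot2^{\lambda-1}\cdot3k\lambda2^\lambda\le2k^28^\lambda$.

(b) At stage $\tau$ present the single task with target $v=M/\lambda$ and objective

$$\mathcal Q(x)=\sum_{\text{classes }c}\Big(\sum_{i\in W_\tau\text{ in }c}(-1)^{\operatorname{side}(i)}x_i\Big)^2+\sum_{\text{edges }e}\Big(2-\sum_{i\in W_\tau\text{ on }e}x_i\Big)^2+\frac{\|x\|^2}\lambda.$$

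We may take $\rho^+=2+1/\lambda$ and $\rho^-=1/\lambda$. Also $\mathcal Q(\mathbf 1_E)=v$.

Let $x$ be supported on $G_\tau$, and let $e$ be neglected. The features of $G_\tau\cap W_\tau$ on $e$ occupy $h\le\lambda-1$ classes, and within each class they lie on one side. Let $\xi_1,\dots,\xi_h$ be the sums of $x$ over these groups of features. By the Cauchy–Schwarz inequality, the edge contributes at least

$$\xi_1^2+\dots+\xi_h^2+(2-\xi_1-\dots-\xi_h)^2\ge\frac4{h+1}\ge\frac4\lambda$$

to $\mathcal Q(x)$. If $G_\tau$ serves the task, at most $M/4$ edges are therefore neglected.

In both cases Lemmas 3.1 and 3.2 apply. □

### 3.4. Large condition numbers

The cube requires $\lambda=O(\ln d)$. General convex objectives allow us to go further. In this subsection $\lambda=M$. Put

$$L=\lfloor4B/M\rfloor+1\le Mk,\qquad n=2^{4k+5}L,\qquad\mathcal Z=\{1,\dots,M\}\times\{1,\dots,n\}.$$

There are at most $2^{6k+5}M^2$ features.

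**Lemma 3.4.** *There are $M$-element sets $Z_\omega\subset\mathcal Z$, indexed by $\omega\in\{0,1\}^{Mk}$, with the following property. For any set $C$ of at most $B$ cells, fewer than $L$ words $\omega$ satisfy $|C\cap Z_\omega|\ge M/2$.*

*Proof.* Form each $Z_\omega$ by choosing one cell independently and uniformly from each of the $M$ rows of $\mathcal Z$. Suppose that $C$ contains at least half of each of $L$ of these sets. List their $LM$ entries in order. Since $|C|\le B<LM/4$, more than $LM/4$ entries repeat an earlier entry.

Each entry is a repetition with conditional probability at most $L/n$. A union bound over the words and over the positions of the repetitions bounds the probability of this event by

$$2^{MkL}\,2^{ML}(L/n)^{ML/4}=2^{-ML/4}<1.\qquad\square$$

Fix such sets. Let $Z=Z_{\omega^*}$ for a uniform word $\omega^*$, and disclose its $\tau$-th bit at stage $\tau$. Call the words $s$ and $\omega$ *alive* if they agree with the disclosed bits of $s^*$ and $\omega^*$ respectively. Let $K_\tau$ be the convex hull of the indicator vectors of the sets $\{s\}\times Z_\omega$ with $s$ and $\omega$ alive.

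For $\nu>0$, consider the task

$$\mathcal Q(x)=\operatorname{dist}(x,K_\tau)^2+\nu\|x\|^2-4\nu\sum_{i\in W_\tau}x_i,\qquad v=-3\nu M.\tag{3.2}$$

The squared distance to a compact convex set is convex and has a $2$-Lipschitz gradient. So we may take $\rho^+=1+\nu$ and $\rho^-=\nu$ at every level. Also $\mathcal Q(\mathbf 1_E)=v$.

**Lemma 3.5.** *If $F$ serves (3.2), then either $|F\cap W_\tau|\ge M/(4\nu)$, or the cells of $F$ contain at least half of $Z_\omega$ for some alive $\omega$.*

*Proof.* Let $x$ be supported on $F$ with $\mathcal Q(x)\le v$, and let $z$ be its nearest point in $K_\tau$. Then

$$-3\nu M\ge\sum_{i\in F\cap W_\tau}\big((x_i-z_i)^2-4\nu x_i\big)\ge-\sum_{i\in F\cap W_\tau}(4\nu z_i+4\nu^2).$$

Hence $\sum_{i\in F}z_i+\nu|F\cap W_\tau|\ge3M/4$. If the first alternative fails, then $\sum_{i\in F}z_i>M/2$. The same inequality holds at some vertex of $K_\tau$, which gives the second alternative. □

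**Proposition 3.6.** *For all $M,k\ge1$, an expected cost of $M^2k/96$ can be forced by $Mk$ tasks on at most $2^{6k+5}M^2$ features. These tasks have condition number at most $M+1$ at every level, and one set of $M$ features serves them all.*

*Proof.* Present (3.2) with $\nu=1/M$ at each stage. Let $A_\tau$ count the alive words $\omega$ for which the cells of $G_\tau$ contain at least half of $Z_\omega$. Put $Y_\tau=MA_\tau/4$. Lemma 3.5 gives (3.1).

By Lemma 3.4, at most $4B/M$ words are ever half covered. From the stage at which a word is first half covered, it stays alive for at most two stages in expectation. Hence $\mathbb E\sum_\tau Y_\tau\le2B$, and Lemma 3.1 applies. □

### 3.5. Proof of Theorem 1.3

We can increase the number of tasks by repeating the last one. We can increase the dimension by adding a term $\rho^-x_i^2$ for each new coordinate. Such a coordinate has no cell and lies in no region, so the proofs above are unchanged.

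First take

$$k=\lfloor\tfrac14\log_2d\rfloor,\qquad\lambda=\lfloor\tfrac19\log_2T\rfloor.$$

For large $d$ we have $1\le\lambda\le k/2$ and $2k^28^\lambda\le T^{2/3}T^{1/3}=T$. Proposition 3.3(a) gives expected cost $\Omega(M\ln T\ln d)$ with condition number $1$. This proves the theorem when $\kappa<3$.

For $\kappa\ge3$, also consider

$$M=\lfloor\kappa\rfloor-1,\qquad k=\lfloor\tfrac1{20}\log_2d\rfloor.$$

Then $Mk\le T$, and $2^{6k+5}M^2\le32d^{29/30}\le d$ for large $d$. Proposition 3.6 gives expected cost $\Omega(\kappa M\ln d)$. Of the two constructions we choose the one with the larger ratio of cost to $M$. That ratio is $\Omega((\kappa+\ln T)\ln d)$.

If $3\le\kappa\le\ln d$, replace the second construction by Proposition 3.3(b), with

$$k=\lfloor\tfrac14\log_2d\rfloor,\qquad\lambda=\lfloor\tfrac12\min\{\kappa-1,k\}\rfloor.$$

Here $\lambda=\Omega(\kappa)$ and $\lambda k\le T$. All objectives in both constructions are then least squares. □

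*Remark 3.7.* The sets $F_t$ in Theorem 1.2 must be allowed to have size of order $\kappa M$. Let $\kappa>1$, and use (3.2) with $\nu=1/(\kappa-1)$. An algorithm that always holds fewer than $(\kappa-1)M/4$ features is confined to the second alternative of Lemma 3.5. The proof of Proposition 3.6 then gives cost $\Omega(M^2\ln d)$ on $O(M\ln d)$ tasks, for any $M\le d^{1/3}$.

*Remark 3.8.* The least squares bounds do not depend on meeting the targets exactly. Suppose the algorithm may exceed each target by a fixed factor $\Gamma\ge1$. In Proposition 3.3(b), divide both the term $\|x\|^2/\lambda$ and the target by $\Gamma$. In part (a), use the objective $(1-\sum_{i\in P}x_i)^2+\|x\|^2/\Gamma$ with target $1/(\Gamma+1)$. The proofs are unchanged, and the condition numbers become $2\Gamma\lambda+1$ and $\Gamma+1$ respectively.

*Remark 3.9.* A task in Proposition 3.3(a) is determined by the stage, an edge, a set $A\in\mathcal A$, the multiplier $\alpha_j$, and prefixes of $w_j$ and $s^*$. Only $2^{O(k)}$ tasks can therefore occur. Taking $\lambda=\lfloor k/2\rfloor$ gives one fixed set system, with $2^{O(k)}$ sets and elements, on which every randomized online set cover algorithm has ratio $\Omega(k^2)$. So the product of the two logarithms is necessary even when the set system is known in advance, as it is in [1].
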